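\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\one}{\mathbf{1}}

\title{Long-Term Causal Inference without Effect Homogeneity\\ using Ranks and Three Units per Experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Summary}\quad
An archive of many small experiments can reveal how short-term metrics translate into a long-term outcome, even when the two are confounded and part of the effect is seen only through proxies. The identification theorem of \citet{bkez} achieves this by assuming that the effect of the surrogates is homogeneous. When it is not, their formula can have the wrong sign while fitting every historical experiment exactly. We prove an identification theorem that contains theirs and lets the effect vary nonparametrically with a unit's rank in its experiment, or with other features of the experiment's surrogate distribution. These features cannot be estimated consistently in experiments of bounded size. We show that three units per experiment nevertheless identify the long-term effect of a new intervention, provided the historical outcomes are rich enough. More generally, under a richness condition of order $k$, $2k+1$ units suffice, $2k$ do not, and with $2k+2$ the condition is itself identified. We give a consistent three-unit estimator in which a matrix stands in for the unobserved rank. For binary outcomes without the richness condition, we show that the minimax error from a large number $K$ of experiments of size $n$ is of order $\max\{1/n,\,1/\sqrt{n\log K}\}$.

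\section{Long-Term Causal Inference with Heterogeneous Effects}

A decision about a new intervention usually has to be made before its long-term outcome $Y$ can be measured. A common response is to predict that outcome from short-term metrics $S$, as the surrogate index of \citet{athey} does. The prediction is biased when $S$ and $Y$ share an unmeasured cause.

\citet{bkez} remove this bias by using the cell assignment $A$ of past experiments as an instrument. In their model $S=(S_1,S_2)$. The surrogate $S_1$ is confounded with $Y$ by a variable $U_1$, and $S_2$ is a proxy, in the sense of \citet{miao}, for an unmeasured mediator $U_2$. Their Theorem 1 states that any solution of $E[Y-h(S)\mid A]=0$ satisfies $E[Y(a')]=E[h(S(a'))]$ for a new intervention $a'$. They also show that $h$ can be learned from many cells of bounded size. The theorem rests on their Assumption 4, a homogeneity condition on the effect of $S_1$.

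Later work in this regime keeps that restriction. \citet{bkl} assume that some $h$ has $E[Y(a)]=E[h(S(a))]$ for all $a$, and \citet{vdl} obtain this from additively separable confounding. \citet{shen} allow the moment equation to have no solution and study a least-squares estimand, which need not be the causal effect. \citet{hung} take another route, based on proxies for the confounder itself.

\subsection{The Surrogate Paradox under Heterogeneity}\label{sec:paradox}

Let $U_1$ be uniform on $(0,1)$, let $e_1,e_2,e_3$ be independent standard normals, and let $\Phi$ be the normal distribution function. Set
\[
S_1(a)=\delta_a+\sigma_a\Phi^{-1}(U_1),\qquad U_2(a)=\mu_a+e_1,\qquad S_2=U_2+e_2,\qquad Y=U_1S_1+U_2+e_3 .
\]
Every user gains from engagement $S_1$, and heavier users gain more. We have $E[Y(a)]=\delta_a/2+\mu_a+\sigma_a/(2\sqrt\pi)$.

Suppose the historical cells have $\sigma_a=1$ and a nondegenerate normal $(\delta_A,\mu_A)$. All assumptions of \citet{bkez} then hold except homogeneity, and $h(s)=s_1/2+s_2+1/(2\sqrt\pi)$ is the unique solution of their moment equation. Compare a new intervention $(\delta,\sigma,\mu)=(0.01,0.95,0)$ with the control $(0,1,0)$. The predicted effect is $+0.005$, whereas the true effect is about $-0.009$.

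\subsection{Ranks as Controls and the Obstacle of Small Cells}

With large cells there is a classical remedy. If treatments preserve the ordering of units, a unit's rank in its cell controls for confounding under arbitrary heterogeneity \citep{in}. For a binary surrogate, the cell's propensity plays the same role \citep{hv}. In a cell of $n$ units, however, these quantities are known only up to errors of order $n^{-1/2}$. They enter nonlinearly, so splitting the cell in two does not remove the resulting bias. Our contribution is to show that a bounded number of units suffices all the same, and to determine that number.

The technique is closest to spectral identification from repeated measurements \citep{hs,bjr}. In particular, \citet{vs} show that a finite mixture with linearly independent components is identifiable from groups of three draws and determined by groups of four. The use of one extra order of moments as a certificate goes back to flat extensions \citep{cf}. Those results recover the latent mixing law. Here the mixing law, that is, the distribution of experiments, is unrestricted and in general not identified. We recover only what the causal question needs. The identification argument uses no densities and no operator inverses.

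\section{Fixing Homogeneity Violations via Ranks and a Third Unit}

All variables take values in standard Borel spaces. For each historical cell $a$, and for the new intervention $a'$, there are potential outcomes $X(a)=(S_1(a),U_2(a))$, $S(a)=(S_1(a),S_2(a))$ and an integrable $Y(a)$. The cell label $A$ has an arbitrary distribution. We write $P_a$ for the law of $S(a)$, $P$ for the pooled historical law of $S$, and $Q=P_{a'}$. The target is $\theta=E[Y(a')]$.

The record $O$ of a historical unit consists of $S$, $Y$ and possibly further measurements, such as other long-term metrics. Superscripts index units in the same cell. The \emph{$n$-unit law} is the law of $(O^1,\dots,O^n)$ with $A$ integrated out. It is exactly what can be learned from infinitely many independently drawn cells of size $n$.

\begin{definition}[Context]
Fix a subvector $T$ of $S_1$ and known measurable functions $\kappa_j(t,s')\in[0,1]$, with $j$ in a countable set $I$. Either may be empty. The \emph{context} of a unit is $V(a)=(V_j(a))_{j\in I}$, where
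\[
V_j(a)=\int\kappa_j(T(a),s')\,P_a(ds').
\]
\end{definition}

We write $t$ for the $T$-part of $s$. The choice $\kappa_j(t,s')=\one\{t_j'\le t_j\}$ gives the unit's population ranks in its cell. The historical context $V=V(A)$ is not observed. In the new experiment, $V(a')$ is a known function of $S(a')$ and $Q$.

Call $h(s,v)$ \emph{admissible} if it is measurable in $s$, continuous in $v\in[0,1]^I$, and its envelope $\sup_v|h(\cdot,v)|$ is integrable under $P$ and $Q$. Fix a class $\Hc$ of admissible functions, by default all of them. Our first assumption describes the design and the proxy.

\begin{assumption}[Randomization and proxy]\label{a:rand}
Given $A=a$, the units are i.i.d.\ and $(X,S,Y)$ has the law of $(X(a),S(a),Y(a))$. Also $E|Y|<\infty$. The conditional law $M(ds\mid x)$ of $S(a)$ given $X(a)$ is the same for all $a$, including $a'$.
\end{assumption}

The next assumption takes the place of homogeneity.

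\begin{assumption}[Heterogeneity through the context]\label{a:het}
There is a function $f$, integrable in the historical and new populations, such that $E[Y(a)-f(X(a),V(a))\mid T(a)]=0$ for all $a$, including $a'$.
\end{assumption}

The bridge and completeness conditions are adapted accordingly.

\begin{assumption}[Bridge function existence]\label{a:bridge}
Some $h\in\Hc$ satisfies
\begin{equation}\label{eq:bridge}
E[Y-h(S,V)\mid A,T]=0\quad\text{almost surely.}
\end{equation}
\end{assumption}

\begin{assumption}[Completeness]\label{a:comp}
Let $g(x,v)=f(x,v)-\int h(s,v)M(ds\mid x)$ with $h\in\Hc$. If $E[g(X,V)\mid A,T]=0$ almost surely, then $g(X(a'),V(a'))=0$ almost surely.
\end{assumption}

Our last assumption concerns only the historical distribution. For a bounded function $\phi$ of $k$ records, put
\[
[\phi]=E[\phi(O^1,\dots,O^k)\mid A].
\]
Let $\Lc_k$ be the closure of the set of all such $[\phi]$ in $L^2(A)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(A)$.

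\begin{assumption}[Richness of order $k$]\label{a:rich}
The outcome and the envelopes of members of $\Hc$ are square-integrable in the historical population. For every bounded $\chi$ and every monomial $v^\alpha$, we have $E[\chi(S)V^\alpha\mid A]\in\Lc_k$.
\end{assumption}

The assumption asks that nearly unbiased $k$-unit estimators of these quantities exist. It does not ask that we know them, and in general they depend on the unknown outcome model. Proposition \ref{p:rich} gives a primitive sufficient condition.

\begin{theorem}[Identification]\label{t:id}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] Under assumptions \ref{a:rand}--\ref{a:comp}, every $h\in\Hc$ solving \eqref{eq:bridge} satisfies $E[Y(a')]=E[h(S(a'),V(a'))]$.
\item[(b)] Under assumptions \ref{a:rand}--\ref{a:rich}, the $(2k+1)$-unit law determines the solutions of \eqref{eq:bridge} in $\Hc$. Hence two models that satisfy these assumptions and share the $(2k+1)$-unit law and $Q$ have the same $\theta$.
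\item[(c)] If a historical distribution satisfies assumption \ref{a:rich}, so does every historical distribution with the same $(2k+2)$-unit law. With $2k+2$ units, identification therefore holds against all models satisfying assumptions \ref{a:rand}--\ref{a:comp}.
\item[(d)] The number $2k+1$ cannot be lowered. There are two models satisfying assumptions \ref{a:rand}--\ref{a:rich}, with $S$ scalar and $V$ its rank, that share the $2k$-unit law and $Q$ and have different $\theta$.
\end{enumerate}
\end{theorem}

Part (a) follows by the argument of \citet{bkez}. On its own it is of no use in small cells, because \eqref{eq:bridge} involves $V$. The substance is in parts (b)--(d). The next result relates our assumptions to theirs.

\begin{proposition}[Relation to homogeneity]\label{p:rel}
Suppose Assumptions 1--3 of \citet{bkez} (potential outcomes, independence and randomization) hold, with i.i.d.\ units and finite expectations. Then assumption \ref{a:rand} holds.
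\begin{enumerate}
\item[(i)] If their Assumptions 4--6 (homogeneity, bridge and completeness) also hold, then assumptions \ref{a:het}--\ref{a:comp} hold with $T$ and $V$ empty. Theorem \ref{t:id}(a) is then their Theorem 1, and assumption \ref{a:rich} reduces to its moment condition.
\item[(ii)] Let $T=S_1$. If the law of $U_1$ given $S_1(a)$ is $\lambda(\cdot\mid S_1(a),V(a))$ for a kernel $\lambda$ that does not depend on $a$, then assumption \ref{a:het} holds, with no restriction on effect heterogeneity.
\end{enumerate}
\end{proposition}

Case (ii) holds with $V$ the vector of ranks when each coordinate of $S_1(a)$ is continuously distributed and treatments preserve the ordering of units. Indeed, $V(a)$ is then the same random vector for all $a$, and it carries the same information as $S_1(a)$. Case (ii) also holds for a binary surrogate $S_1(a)=\one\{\varrho\le p_a\}$ with $\varrho$ uniform and $V(a)=p_a$.

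Order preservation is not essential either. Let $S_1=S$ range over a compact set, let $T$ be empty, and let the $\kappa_j$ be dense among continuous $[0,1]$-valued functions, so that $V$ encodes $P_A$. Let $\Hc$ be the continuous functions of $v$. Assumptions \ref{a:het}--\ref{a:comp} then hold whenever $E[Y(a)]$ is a weakly continuous function of $P_a$ and $Q$ lies in the support of the law of $P_A$. Apart from continuity, the first requirement is necessary for any exact prediction from $P_a$.

We turn to the richness assumption.

\begin{proposition}[Informative outcomes]\label{p:rich}
Let the moment condition in assumption \ref{a:rich} hold. Let $Z=m(X,V)$, where $m(x,\cdot)$ is at most $k$-to-one for almost every $x$. Suppose that $O$ is independent of $A$ given $(X,Z)$, and that $E[\gamma(X,Z)\mid O]=0$ implies $\gamma(X,Z)=0$ for square-integrable $\gamma$. Then assumption \ref{a:rich} holds with order $k$.

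The two conditions on $O$ hold if $O=(S,Y)$, $S_2=U_2+\eta$ and $Y=Z+\epsilon$, where $(\eta,\epsilon)$ is independent of $(A,X)$ and its characteristic function has no zeros.
\end{proposition}

Neither $m$ nor the noise law needs to be known. With several ranks, $Z$ will typically be a vector, measured by several long-term metrics. When there is no unmeasured mediator, the bridge and instrument-completeness conditions disappear as well.

\begin{corollary}\label{c:simple}
Let $A$ be randomized, and let $S(a)=G_a(U_1)$ and $Y(a)=m(S(a),U_1)+\epsilon$. Here $U_1$ is uniform on $(0,1)$, the $G_a$ are arbitrary strictly increasing functions, and $m$ is bounded and continuous on $\mathbb R\times[0,1]$ and at most $k$-to-one in its second argument. The noise $\epsilon$ is independent of $U_1$, has mean zero and finite variance, and its characteristic function has no zeros. Suppose $Q\ll P$ and that, for $Q$-almost every $s$, the rank $Q((-\infty,s])$ lies in the historical support of $U_1$ given $S=s$. Then $\theta$ is identified by $Q$ and the $(2k+1)$-unit law.
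\end{corollary}

Three units per cell also resolve the example of section \ref{sec:paradox}. Take $T=S_1$, so that $V=U_1$, $f=vs_1+u_2$ and $h=vs_1+s_2$. Proposition \ref{p:rich} applies with $k=1$. For assumption \ref{a:comp}, note that $(S_1,V,\mu_A)$ has a positive density. Completeness of the normal location family gives $g=0$ almost everywhere. Continuity in $v$ extends this to all $v$, for almost every $x$.

These conditions do not identify the distribution of experiments. Take $Y=V+\epsilon$ with normal $\epsilon$, and let $S$ have distribution function $t+\sum_{i=0}^n\xi_ib_i(t)$ on $[0,1]$, where the $b_i$ are small smooth bumps with disjoint supports and $\xi\in\{-1,1\}^{n+1}$. Proposition \ref{p:rich} applies with $k=1$. The law of $O$ in a cell is affine in $\xi$. So drawing $\xi$ uniformly, or uniformly subject to $\prod_i\xi_i=1$, gives the same $n$-unit law.

\section{Three-Fold Moments for Learning the Bridge Function from Many Small Experiments}\label{sec:est}

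We now make theorem \ref{t:id} constructive in its leading case. Let $T$ be scalar, with distribution function $F_a$ in cell $a$, and let $V=F_A(T)$. We observe $K$ independently drawn cells with three units each.

\subsection{Three-fold risk}

Let $\phi_1,\phi_2,\dots$ be bounded by one, with dense span in $L^2(O)$. Put $J=\lceil\log K\rceil$ and $\bphi=(\phi_1,\dots,\phi_J)^\top$. Functions are applied to symmetric matrices through their eigenvalues. Let $\widehat\Sigma(t)$ be the symmetric part of
\[
\frac1K\sum_{a=1}^K\bphi(O_a^1)\bphi(O_a^2)^\top\one\{T_a^3\le t\},
\]
and define
\[
\widehat C=\big(\widehat\Sigma(\infty)_++J^{-1}\mathrm{Id}\big)^{-1/2},\qquad \widehat D(t)=\widehat C\,\widehat\Sigma(t)\,\widehat C .
\]
The matrix $\widehat D(T)$ replaces the unobserved rank. Extend $h(s,\cdot)$ continuously by constants outside $[0,1]$. With $\nu$ the standard normal law, define
\[
\widehat R(h)=\int\Big|\frac1K\sum_{a=1}^K\one\{T_a^1\le\tau\}\big\{Y_a^1\,\mathrm{Id}-h\big(S_a^1,\widehat D(T_a^1)\big)\big\}\widehat C\bphi(O_a^2)\Big|^2\nu(d\tau).
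\]
Its population target is
\[
R(h)=\int\|r_{h,\tau}\|^2\,\nu(d\tau),\qquad r_{h,\tau}=E[\one\{T\le\tau\}(Y-h(S,V))\mid A],
\]
which vanishes exactly at the solutions of \eqref{eq:bridge}.

\subsection{Consistency over nonparametric classes}

\begin{assumption}[Overlapping cells]\label{a:overlap}
The densities $w_s(a)=(dP_a/dP)(s)$ exist and $\int\|w_s\|\,P(ds)<\infty$.
\end{assumption}

Weak experiments with bounded density ratios satisfy this condition.

\begin{assumption}[Compactness]\label{a:compact}
The class $\Hc$ is a compact set of bounded functions in the supremum norm, and its members are uniformly Lipschitz in $v$.
\end{assumption}

Let $h_1,h_2,\dots$ be dense in $\Hc$, and let $\widehat h$ minimize $\widehat R$ over $h_1,\dots,h_J$. Let $\widehat\theta$ be the average of $\widehat h(S,\widehat F(T))$ over an i.i.d.\ sample from $Q$, where $\widehat F$ is the empirical distribution function of $T$ in that sample.

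\begin{theorem}[Consistency with three units per cell]\label{t:cons}
Suppose assumptions \ref{a:rand}--\ref{a:compact} hold with $k=1$. As $K$ and the size of the new sample tend to infinity, $R(\widehat h)\to0$ and $\widehat\theta\to\theta$ in probability.
\end{theorem}

The tuning does not depend on how well the approximations in assumption \ref{a:rich} converge. We do not obtain a rate for this estimator.

\section{Binary instantiation: the cost of a coarse outcome}

A binary outcome such as retention need not satisfy assumption \ref{a:rich} for any given $k$. We now quantify what is lost without it.

Let $\mathcal M$ be the set of historical distributions of the following form. The record is $O=(S,Y)$, the surrogate $S=T\in[0,1]$ is continuously distributed in every cell, and $Y\in\{-1,1\}$. Moreover $E[Y\mid A,S]=f(S,F_A(S))$, where $f:[0,1]^2\to[-1,1]$ is $1$-Lipschitz in each argument. A predictor $\widehat\Psi$ is computed from $K$ independent cells of $n$ units, and maps a surrogate distribution to a predicted long-term mean. We evaluate it on a new experiment from the same population.

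\begin{theorem}[Minimax error]\label{t:minimax}
For $n\ge2$ and $K\ge n^{16}$, up to absolute constants,
\[
\inf_{\widehat\Psi}\ \sup_{\mathcal M}\ E\,\big\|\widehat\Psi(P_A)-E[Y\mid A]\big\|\ \asymp\ \max\Big\{\frac1n,\ \frac1{\sqrt{n\log K}}\Big\}.
\]
\end{theorem}

Thus assumption \ref{a:rich} cannot simply be deleted: without it, an error of order $1/n$ remains however many experiments are available. The exponent $16$ is not optimized. The same rate arises in estimating the distribution of the biases of many coins \citep{tkv,vkvk}. Our proof adapts their moment-matching and Bernstein-coefficient ideas to prediction with an unknown regression function.

\begin{thebibliography}{99}\small
\bibitem[Athey et al.(2019)]{athey} S.~Athey, R.~Chetty, G.~Imbens and H.~Kang. The surrogate index: combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. NBER Working Paper 26463, 2019.
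\bibitem[Bibaut et al.(2023)]{bkez} A.~Bibaut, N.~Kallus, S.~Ejdemyr and M.~Zhao. Long-term causal inference with imperfect surrogates using many weak experiments, proxies, and cross-fold moments. arXiv:2311.04657, 2023.
\bibitem[Bibaut et al.(2024)]{bkl} A.~Bibaut, N.~Kallus and A.~Lal. Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140, 2024.
\bibitem[Bonhomme et al.(2016)]{bjr} S.~Bonhomme, K.~Jochmans and J.-M.~Robin. Non-parametric estimation of finite mixtures from repeated measurements. \emph{J. R. Stat. Soc. B}, 78, 2016.
\bibitem[Curto and Fialkow(1996)]{cf} R.~Curto and L.~Fialkow. Solution of the truncated complex moment problem for flat data. \emph{Mem. Amer. Math. Soc.}, 119, 1996.
\bibitem[Derriennic(1981)]{der} M.-M.~Derriennic. Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. \emph{J. Approx. Theory}, 31, 1981.
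\bibitem[DeVore and Lorentz(1993)]{dl} R.~DeVore and G.~Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem[Heckman and Vytlacil(2005)]{hv} J.~Heckman and E.~Vytlacil. Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica}, 73, 2005.
\bibitem[Hu and Schennach(2008)]{hs} Y.~Hu and S.~Schennach. Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica}, 76, 2008.
\bibitem[Hung and Chen(2026)]{hung} T.-C.~Hung and Y.-C.~Chen. The proximal surrogate index: long-term treatment effects under unobserved confounding. arXiv:2601.17712, 2026.
\bibitem[Imbens and Newey(2009)]{in} G.~Imbens and W.~Newey. Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica}, 77, 2009.
\bibitem[Miao et al.(2018)]{miao} W.~Miao, Z.~Geng and E.~Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105, 2018.
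\bibitem[Shen et al.(2026)]{shen} Z.~Shen, N.~Kallus, D.~Meunier, H.~Zenati, A.~Gretton and A.~Bibaut. Nonparametric instrumental variable analysis without structural equations. arXiv:2604.24660, 2026.
\bibitem[Tian et al.(2017)]{tkv} K.~Tian, W.~Kong and G.~Valiant. Learning populations of parameters. \emph{NeurIPS}, 2017.
\bibitem[van der Laan et al.(2025)]{vdl} L.~van der Laan, N.~Kallus and A.~Bibaut. Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729, 2025.
\bibitem[van der Vaart and Wellner(1996)]{vw} A.~van der Vaart and J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Vandermeulen and Scott(2019)]{vs} R.~Vandermeulen and C.~Scott. An operator theoretic approach to nonparametric mixture models. \emph{Ann. Statist.}, 47, 2019.
\bibitem[Vinayak et al.(2019)]{vkvk} R.~K.~Vinayak, W.~Kong, G.~Valiant and S.~Kakade. Maximum likelihood estimation for learning populations of parameters. \emph{ICML}, 2019.
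\end{thebibliography}

\appendix

\section{Proof of the identification result (theorem \ref{t:id})}

We use two lemmas. The first compares two historical distributions, the second of which is marked by tildes. Suppose their $2k$-unit laws agree. Since
\[
\langle[\phi],[\phi']\rangle=E[\phi(O^1,\dots,O^k)\,\phi'(O^{k+1},\dots,O^{2k})],
\]
the map $[\phi]\mapsto\widetilde{[\phi]}$ is well defined and extends to a unitary operator $W:\Lc_k\to\widetilde\Lc_k$. For bounded $\chi(s)$ and $\zeta(s,s')$, write
\[
u_\alpha(\chi)=E[\chi(S)V^\alpha\mid A],\qquad z_\alpha(\zeta)=E[\zeta(S^1,S^2)(V^1)^\alpha\mid A].
\]
Units are independent given $A$, and $V^1$ is a function of $(A,S^1)$. Integrating out $S^2$ therefore gives
\begin{equation}\label{eq:two}
z_\alpha(\chi\otimes\psi)=u_\alpha(\chi)\,[\psi],\qquad z_\alpha(\chi\kappa_j)=u_{\alpha+e_j}(\chi),
\end{equation}
where $(\chi\kappa_j)(s,s')=\chi(s)\kappa_j(t,s')$ and $e_j$ is the $j$th unit multi-index.

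\begin{lemma}[Transfer of context moments]\label{l:transfer}
Let the first distribution satisfy assumption \ref{a:rich}. Suppose that either
\begin{enumerate}
\item[(i)] the second also satisfies it and the $(2k+1)$-unit laws agree, or
\item[(ii)] the $(2k+2)$-unit laws agree.
\end{enumerate}
Then $Wu_\alpha(\chi)=\widetilde u_\alpha(\chi)$ for all $\alpha$ and all bounded $\chi$.
\end{lemma}

\begin{proof}
We use induction on the degree of $\alpha$. The case $\alpha=0$ is the definition of $W$. Assume the claim for $\alpha$ and all $\chi$, and fix $j$.

\emph{Case (i).} Let $\psi$ and $\phi$ be bounded functions of one and of $k$ records. For every $u\in\Lc_k$,
\begin{equation}\label{eq:triple}
\langle u\,[\psi],[\phi]\rangle=\big\langle (Wu)\,\widetilde{[\psi]},\widetilde{[\phi]}\big\rangle .
\end{equation}
Indeed, for $u=[\phi']$ both sides are the same moment of $2k+1$ units, and both sides are continuous in $u$. Apply \eqref{eq:triple} to $u=u_\alpha(\chi)$, which lies in $\Lc_k$. By \eqref{eq:two} and the induction hypothesis,
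\begin{equation}\label{eq:zeta}
\langle z_\alpha(\zeta),[\phi]\rangle=\big\langle\widetilde z_\alpha(\zeta),\widetilde{[\phi]}\big\rangle
\end{equation}
for every product $\zeta=\chi\otimes\psi$. Each side of \eqref{eq:zeta} is the integral of $\zeta$ against a finite signed measure. The two measures agree on rectangles, so \eqref{eq:zeta} holds for every bounded measurable $\zeta$.

Take $\zeta=\chi\kappa_j$. Since $u_{\alpha+e_j}(\chi)\in\Lc_k$ and $W$ is unitary, $Wu_{\alpha+e_j}(\chi)-\widetilde u_{\alpha+e_j}(\chi)$ is orthogonal to every $\widetilde{[\phi]}$. It lies in $\widetilde\Lc_k$, by assumption \ref{a:rich} for the second distribution. Hence it is zero.

\emph{Case (ii).} Now $W$ extends to a unitary operator $\Lc_{k+1}\to\widetilde\Lc_{k+1}$. For $u\in\Lc_k$ we have $u[\psi]\in\Lc_{k+1}$ and $W(u[\psi])=(Wu)\widetilde{[\psi]}$. This holds by definition for $u=[\phi']$, and in general because $[\psi]$ and $\widetilde{[\psi]}$ are bounded.

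Consider the bounded $\zeta$ for which $z_\alpha(\zeta)\in\Lc_{k+1}$ and $Wz_\alpha(\zeta)=\widetilde z_\alpha(\zeta)$. They form a linear space. It contains all products, by \eqref{eq:two} and the induction hypothesis. It is closed under bounded pointwise limits, by dominated convergence. By the monotone class theorem it contains every bounded measurable $\zeta$. Taking $\zeta=\chi\kappa_j$ completes the induction.
\end{proof}

The second lemma supplies both of our lower bounds.

\begin{lemma}[Two populations that are hard to distinguish]\label{l:pair}
Let $1\le r\le n$ and $\Delta=1/(4\sqrt{rn})$. There are two distributions in $\mathcal M$, indexed by $\pm$, with $A\sim\mathrm{Binomial}(r,1/2)$ and the same surrogate laws $P_a$, such that:
\begin{enumerate}
\item[(i)] $E_\pm[Y\mid A]=\pm(-1)^A\Delta/144$;
\item[(ii)] their $n$-unit laws are within $4^{-r}$ in total variation, and are equal if $r=n$;
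\item[(iii)] if $r=2k$, then $\Lc_k=L^2(A)$ in both.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b(t)=t(1-t)/2$, so that $b\le1/8$, $|b'|\le1/2$, $|b''|=1$ and $\int_0^1b=1/12$. Put $\xi_a=\Delta(a-r/2)\in[-1,1]$ and $F_a(t)=t+\xi_ab(t)$. Let $\omega$ be the $1$-Lipschitz triangle wave with extreme values $\omega(\xi_a)=(-1)^a\Delta/2$. Define
\[
\Omega(\xi,t)=\frac{\omega(\xi)}{1+\xi b'(t)},\qquad f_\pm(t,v)=\pm\frac{b(t)}6\,\Omega(\xi(t,v),t),
\]
where $\xi(t,v)$ is $(v-t)/b(t)$ truncated to $[-1,1]$, and $f_\pm=0$ for $t\in\{0,1\}$.

Where the derivatives exist, $|\Omega|\le1$, $|\partial_\xi\Omega|\le3$, $|\partial_t\Omega|\le2$, $b|\partial_v\xi|\le1$ and $b|\partial_t\xi|\le3/2$. The Lipschitz constant of $f_\pm$ is thus at most $1/2$ in $v$, and at most $(1/2+1/4+9/2)/6<1$ in $t$. Let $S(a)=F_a^{-1}(U_1)$ with $U_1$ uniform, and let $Y(t)$ be a random sign with mean $f_\pm(t,U_1)$ given $U_1$. Both distributions belong to $\mathcal M$.

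With respect to the uniform law on $[0,1]\times\{-1,1\}$, cell $a$ has density $p_{\xi_a,\pm(-1)^a}$, where
\[
p_{\xi,\varsigma}(t,y)=1+\xi b'(t)+\varsigma\,\Delta\,y\,b(t)/12\ \ge\ 1/4 .
\]
Integrating $y$ against this density gives (i).

The difference between the two $n$-unit densities is
\begin{equation}\label{eq:diff}
2^{-r}\sum_{a=0}^r(-1)^a\binom ra\big(p_{\xi_a,1}^{\otimes n}-p_{\xi_a,-1}^{\otimes n}\big).
\end{equation}
Up to sign, the sum is an $r$th finite difference in $\xi$ with step $\Delta$. The term in parentheses is a polynomial of degree at most $n-1$ in $\xi_a$, so \eqref{eq:diff} vanishes if $r=n$. In general, with $p=p_{\xi,\varsigma}$,
\[
\partial_\xi^r\,p^{\otimes n}=r!\,p^{\otimes n}\sum_{L\subset\{1,\dots,n\},\,|L|=r}\ \prod_{l\in L}\frac{b'(t^l)}{p(t^l,y^l)} .
\]
The ratio $b'/p$ is bounded by $2$ and has mean zero under $p$, so the products are orthogonal under $p^{\otimes n}$. By Cauchy--Schwarz, the derivative has $L^1$ norm at most $r!\binom nr^{1/2}2^r\le2^r(rn)^{r/2}$. Half the $L^1$ norm of \eqref{eq:diff} is therefore at most $(\Delta\sqrt{rn})^r=4^{-r}$. This proves (ii).

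For (iii), $\Lc_1$ contains $1$, $\xi_A$ and $(-1)^A$, because the last two are nonzero multiples of $E[b'(S)\mid A]$ and $E[Y\mid A]$. So $\Lc_k$ contains $q(A)$ for every polynomial $q$ of degree at most $k$, and $(-1)^Aq(A)$ for every $q$ of degree at most $k-1$. These two spaces are orthogonal, since $E[(-1)^AA^i]=0$ for $i<2k$. Their dimensions add up to $2k+1=\dim L^2(A)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:id}]
(a) Let $g$ correspond to $h$ as in assumption \ref{a:comp}. For fixed $a$, both $T(a)$ and $V(a)$ are functions of $X(a)$. Assumptions \ref{a:rand} and \ref{a:het} therefore give
\[
E[Y(a)-h(S(a),V(a))\mid T(a)]=E[g(X(a),V(a))\mid T(a)]
\]
for almost every historical $a$ and for $a'$. By \eqref{eq:bridge}, $E[g(X,V)\mid A,T]=0$. By assumption \ref{a:comp}, the right side vanishes at $a'$. Taking expectations gives the claim.

(b) Consider two models that satisfy the assumptions and share the $(2k+1)$-unit law. A member of $\Hc$ is an element of the Bochner space $L^2(P;C([0,1]^I))$. Finite sums of terms $\chi(s)v^\alpha$ are dense in this space, by the density of simple functions and the Stone--Weierstrass theorem. In both models, $h\mapsto E[h(S,V)\mid A]$ is a contraction from this space to $L^2(A)$. Lemma \ref{l:transfer}(i) thus extends from the terms $\chi(s)v^\alpha$ to the whole space. Treating $Y$ by truncation, we find that for $h\in\Hc$ and bounded $\chi$,
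\begin{equation}\label{eq:resid}
E[\chi(T)(Y-h(S,V))\mid A]\in\Lc_k,
\end{equation}
and that $W$ maps this element to its counterpart in the second model.

Equation \eqref{eq:bridge} holds if and only if the elements \eqref{eq:resid} vanish for all bounded $\chi$. Since $W$ is unitary, the two models have the same solutions, and by assumption \ref{a:bridge} there is at least one. The law of $(S(a'),V(a'))$ is determined by $Q$. If the models also share $Q$, part (a) gives them the same $\theta$.

(c) By lemma \ref{l:transfer}(ii), $\widetilde u_\alpha(\chi)\in W\Lc_k=\widetilde\Lc_k$. The moment condition depends only on the law of one unit. The second statement now follows from (b).

(d) Use lemma \ref{l:pair} with $r=n=2k$, and let the new intervention act as cell $0$ does. Assumptions \ref{a:rand}--\ref{a:bridge} hold with $X=S=T$ and $h=f=f_\pm$, for $\Hc$ the bounded admissible functions. Assumption \ref{a:comp} holds because $g(X,V)$ is a function of $(A,T)$ and cell $0$ has positive probability. Assumption \ref{a:rich} follows from part (iii) of the lemma. The $2k$-unit laws agree, while $\theta=\pm\Delta/144$.
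\end{proof}

\section{Proofs of the sufficient conditions (propositions \ref{p:rel} and \ref{p:rich})}

\begin{proof}[Proof of proposition \ref{p:rel}]
In the model of \citet{bkez}, $S_2(a)=S_2(U_2(a))$ and $Y(a)=Y(S_1(a),S_2(a),U_2(a))$, and $A$ is independent of all potential outcomes and of $U_1$. Further, $(U_1,Y(\cdot),S_1(a))$, $U_2(a)$ and $S_2(\cdot)$ are mutually independent, and $Y(\cdot)$ is independent of $S_1(a)$ given $U_1$. For variables that are not discrete we read these conditions, as usual, as statements about jointly measurable families.

Assumption \ref{a:rand} follows, with $M(\cdot\mid s_1,u_2)$ the law of $(s_1,S_2(u_2))$. Put $\Gamma(s_1,s_2,u_2,u_1)=E[Y(s_1,s_2,u_2)\mid U_1=u_1]$, and let $\overline\Gamma(x,u_1)$ be its average over $s_2$ under $M(\cdot\mid x)$. The independence conditions give
\[
E[Y(a)\mid X(a),U_1]=\overline\Gamma(X(a),U_1).
\]

(i) Their homogeneity assumption says that, for all $a,s_2,u_2$, the mean $E[\Gamma(S_1(a),s_2,u_2,U_1)]$ is unchanged when $U_1$ is replaced by an independent copy. Integrate this identity against the law of $(S_2(a),U_2(a))$, a pair independent of $(S_1(a),U_1)$. We obtain $E[Y(a)]=E[f(X(a))]$ with $f(x)=E[\overline\Gamma(x,U_1)]$, which is assumption \ref{a:het}. Their bridge assumption is assumption \ref{a:bridge}. Their completeness assumption says that $E[g(X)\mid A]=0$ forces $g=0$, which implies assumption \ref{a:comp}. With $V$ empty the only monomial is $1$, and $[\chi]\in\Lc_1$.

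(ii) Since $U_2(a)$ is independent of $(S_1(a),U_1)$, the kernel $\lambda$ also gives the law of $U_1$ conditional on $X(a)$. Hence $E[Y(a)\mid X(a)]=f(X(a),V(a))$ with $f(x,v)=\int\overline\Gamma(x,u_1)\,\lambda(du_1\mid s_1,v)$.
\end{proof}

\begin{proof}[Proof of proposition \ref{p:rich}]
Let $\mathcal D$ be the closed linear space of $\gamma\in L^2(X,V)$ with $E[\gamma(X,V)\mid A]\in\Lc_k$. As $V$ and $Z$ are functions of $(A,X)$, conditional independence gives, for bounded $\phi$ and any $\beta$,
\begin{equation}\label{eq:smooth}
E[\phi(O)V^\beta\mid A]=E\big[E[\phi(O)\mid X,Z]\,V^\beta\mid A\big].
\end{equation}
If $v^\beta=v_{j_1}\cdots v_{j_d}$ with $d\le k-1$, the left side is the conditional mean of $\phi(O^1)\prod_{l=1}^d\kappa_{j_l}(T^1,S^{l+1})$ and lies in $\Lc_k$. By the completeness hypothesis, the functions $E[\phi(O)\mid X,Z]$ are dense in $L^2(X,Z)$. So $\mathcal D$ contains $\psi(X,Z)V^\beta$ for every square-integrable $\psi$ and every $\beta$ of degree at most $k-1$.

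Let $\gamma$ be orthogonal to $\mathcal D$. Then $E[\gamma(X,V)V^\beta\mid X,Z]=0$ for all such $\beta$. The law of $V$ given $(X,Z)$ is carried by at most $k$ points, and on $k$ points every function agrees with a polynomial of degree at most $k-1$. Thus $\gamma=0$ and $\mathcal D=L^2(X,V)$. Now \eqref{eq:smooth}, with $\phi=\chi(S)$ and arbitrary $\beta$, gives assumption \ref{a:rich}.

In the additive model, conditional independence is immediate. If $E[\gamma(X,Z)\mid O]=0$, then for all frequencies $(\omega_1,\omega_2,\omega_3)$,
\[
0=E\big[\gamma(X,Z)\,e^{i(\omega_1\cdot S_1+\omega_2\cdot U_2+\omega_3Z)}\big]\;E\big[e^{i(\omega_2\cdot\eta+\omega_3\epsilon)}\big].
\]
The second factor is never zero, so $\gamma=0$ by uniqueness of Fourier transforms.
\end{proof}

\begin{proof}[Proof of corollary \ref{c:simple}]
Take $X=S=T$, so that the rank is $V=U_1$, and let $\Hc$ be the bounded admissible functions. Assumptions \ref{a:rand}--\ref{a:bridge} hold with $f=h=m$, and assumption \ref{a:rich} holds by proposition \ref{p:rich}. The premise of assumption \ref{a:comp} reads $g(S,V)=0$ almost surely. By continuity, for $P$-almost every $s$, $g(s,\cdot)$ vanishes on the support of $V$ given $S=s$. The two overlap conditions give $g(S(a'),V(a'))=0$. Apply theorem \ref{t:id}(b).
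\end{proof}

\section{Proof of the consistency result (theorem \ref{t:cons})}

Let $\Sigma(t)=E[\widehat\Sigma(t)]$, and define $C$ and $D(t)$ from $\Sigma$ as in section \ref{sec:est}. Define $B:\mathbb R^J\to L^2(A)$ by $Bx=[x^\top C\bphi]$, and let $\mathsf F_t$ be multiplication by $F_A(t)$. Then $B^*B=C\Sigma(\infty)C$, so $B$ is a contraction. Also $D(t)=B^*\mathsf F_tB$, so its eigenvalues lie in $[0,1]$.

\begin{lemma}[The matrix acts as the rank]\label{l:matrix}
As $J\to\infty$, $BB^*u\to u$ for every $u\in\Lc_1$. If $\mathsf F_t^iu\in\Lc_1$ for all $i\ge0$, then for every $\psi\in C([0,1])$,
\[
\big|\psi(D(t))B^*u-B^*\psi(\mathsf F_t)u\big|\to0 .
\]
\end{lemma}

\begin{proof}
Since $0\le BB^*\le\mathrm{Id}$, the formula for the minimum in ridge regression gives
\[
\|u-BB^*u\|^2\le\langle u,u-BB^*u\rangle=\min_{x\in\mathbb R^J}\big\{\|u-[x^\top\bphi]\|^2+|x|^2/J\big\}.
\]
The right side tends to zero for $u\in\Lc_1$, because the $[\phi_j]$ have dense span in $\Lc_1$. Next,
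\[
D(t)B^*\mathsf F_t^iu-B^*\mathsf F_t^{i+1}u=B^*\mathsf F_t(BB^*-\mathrm{Id})\mathsf F_t^iu,
\]
whose norm tends to zero. By induction the second claim holds for polynomials. Both terms in that claim have norm at most $\|\psi\|_\infty\|u\|$, so the Weierstrass theorem extends it to continuous $\psi$.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:cons}]
\emph{Approximation error.} Put
\[
\rho_h(\tau)=E\big[\one\{T^1\le\tau\}\{Y^1\mathrm{Id}-h(S^1,D(T^1))\}C\bphi(O^2)\big],\qquad R_J(h)=\int|\rho_h(\tau)|^2\nu(d\tau).
\]
For bounded $\chi$, assumption \ref{a:rich} says that the Bochner integral $\int\chi(s)\,\mathsf F_t^iw_s\,P(ds)=E[\chi(S)V^i\mid A]$ lies in $\Lc_1$. Projecting on the orthogonal complement of $\Lc_1$ shows that $\mathsf F_t^iw_s\in\Lc_1$ for all $i$ and $P$-almost every $s$. Independence of the units given $A$ yields
\[
B^*r_{h,\tau}-\rho_h(\tau)=\int\one\{t\le\tau\}\big\{h(s,D(t))B^*w_s-B^*h(s,\mathsf F_t)w_s\big\}P(ds).
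\]
The norm of the integrand is at most $2\|h\|_\infty\|w_s\|$ and tends to zero by lemma \ref{l:matrix}. So the left side tends to zero uniformly in $\tau$.

By \eqref{eq:resid}, $r_{h,\tau}\in\Lc_1$, and hence $|B^*r_{h,\tau}|\to\|r_{h,\tau}\|$. Dominated convergence gives $R_J(h)\to R(h)$. The maps $R_J^{1/2}$ and $R^{1/2}$ are Lipschitz in the supremum norm, with constants $\int\|w_s\|P(ds)$ and $1$. The convergence is therefore uniform on the compact set $\Hc$.

\emph{Sampling error.} Below, $c$ is an absolute constant that may change between occurrences. Each entry of $\widehat\Sigma(t)-\Sigma(t)$ is a centered average over a VC class indexed by $t$, with envelope one. Its expected supremum is at most $cK^{-1/2}$ \citep[Theorem 2.14.1]{vw}. An $\ell$-Lipschitz real function is $\ell$-Lipschitz on symmetric matrices in Frobenius norm, as one sees by expanding in the two eigenbases. The function $x\mapsto(x_++1/J)^{-1/2}$ is bounded by $J^{1/2}$ and is $J^{3/2}$-Lipschitz. Hence $\widehat C-C$ and $\widehat D(t)-D(t)$ are $O_P(J^cK^{-1/2})$, uniformly in $t$.

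By assumption \ref{a:compact}, replacing $\widehat C,\widehat D$ by $C,D$ changes the average inside $\widehat R$ by $O_P(J^cK^{-1/2})$, uniformly in $h$ and $\tau$. What remains is an i.i.d.\ average with mean $\rho_h(\tau)$ and mean squared error $O(J^2/K)$. Integrating over $\tau$ and summing over $h_1,\dots,h_J$ gives
\[
\max_{j\le J}\big|\widehat R(h_j)^{1/2}-R_J(h_j)^{1/2}\big|=O_P(J^cK^{-1/2})=o_P(1).
\]

\emph{Conclusion.} By assumption \ref{a:bridge} and density, $\min_{j\le J}R(h_j)\to0$. The two steps above then give $R(\widehat h)=o_P(1)$. By compactness, the supremum distance from $\widehat h$ to $\{h\in\Hc:R(h)=0\}$ is $o_P(1)$. Theorem \ref{t:id}(a) gives $\int\widehat h(s,F_{a'}(t))\,Q(ds)\to\theta$ in probability. Replacing $F_{a'}$ by $\widehat F$ costs $o_P(1)$, by the Glivenko--Cantelli theorem and the Lipschitz condition. Replacing $Q$ by the empirical law costs $o_P(1)$, by the law of large numbers on finite nets of $\Hc$.
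\end{proof}

\section{Proof of theorem \ref{t:minimax}}

Write $p_{m,l}(v)=\binom mlv^l(1-v)^{m-l}$. The following bound is of the type used by \citet{vkvk}.

\begin{lemma}[Bernstein coefficients]\label{l:bern}
A polynomial $q$ of degree at most $r$, where $1\le r\le m/2$, can be written as $\sum_{l=0}^mH_l\,p_{m,l}$ with $|H_l|\le(m+1)e^{4r^2/m}\sup_{[0,1]}|q|$.
\end{lemma}

\begin{proof}
The operator $g\mapsto(m+1)\sum_lp_{m,l}\int_0^1p_{m,l}\,g$ has the Legendre polynomial of degree $j\le m$ on $[0,1]$ as an eigenfunction, with eigenvalue $\lambda_j=\prod_{i=1}^j\frac{m+1-i}{m+1+i}$ \citep{der}. For $j\le r$ we have $1/\lambda_j\le\exp(\sum_{i\le r}4i/m)\le e^{4r^2/m}$. So $q$ is the image of some $g$ with $\|g\|_{L^2[0,1]}\le e^{4r^2/m}\sup|q|$. Take $H_l=(m+1)\int p_{m,l}\,g$.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:minimax}]
\emph{Lower bound.} Apply lemma \ref{l:pair} with $r=\min\{n,\lceil\log K\rceil+1\}$. The two laws of the full data set are either equal or within $K4^{-r}\le1/2$ in total variation. The two targets are at distance $\Delta/72$ in the common space $L^2(A)$. By the triangle inequality, the two expected errors of any predictor add up to at least $\Delta/144$. Finally, $\Delta=1/(4\sqrt{rn})$ has the order claimed.

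\emph{Upper bound.} Let $m=\lfloor n/2\rfloor-1$ and $r=\lfloor\min\{m/2,\sqrt{m\log K}/8\}\rfloor$. If $r=0$, then $n$ is bounded by an absolute constant and the zero predictor suffices. Otherwise $r\asymp\min\{n,\sqrt{n\log K}\}$.

Form two disjoint folds of $m+1$ units in each cell. In each fold, let $(S,Y)$ be the first unit, and let $N$ count the other units whose surrogate is at most $S$. Given $(A,S)$, the count $N$ is $\mathrm{Binomial}(m,V)$. Consider the functions $H(s,l)$ that are constant in $s$ on each of $n$ equal bins and are bounded by $nK^{1/16}$. Put
\[
\Psi_H(P_a)=\int\sum_{l=0}^mH(s,l)\,p_{m,l}(F_a(s))\,P_a(ds),\qquad \mathcal R(H)=\|\Psi_H(P_A)-E[Y\mid A]\|^2 .
\]
Let $\widehat{\mathcal R}(H)$ be the average over cells of the product of the two folds' residuals $Y-H(S,N)$. It is unbiased for $\mathcal R(H)$. Let $\widehat H$ minimize it, and take $\widehat\Psi=\Psi_{\widehat H}$.

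By the Jackson--Favard theorem \citep[Chapter 7]{dl}, a $1$-Lipschitz function on $[0,1]$ is uniformly within $\pi/(4(r+1))\le1/r$ of a polynomial of degree at most $r$. Apply this to $f(s,\cdot)$ at each bin center. The polynomials are bounded by $2$, so by lemma \ref{l:bern} their coefficients are at most $2(m+1)K^{1/16}\le nK^{1/16}$. Hence $\min_H\mathcal R(H)\le(1/r+1/n)^2$.

View $H$ as a vector with at most $n^2$ entries, so that $|(1,H)|^2\le2n^4K^{1/8}$. A residual is the inner product of $(1,H)$ with a vector of squared length $2$, made of $Y$ and minus the indicator of the bin and count. Thus $\widehat{\mathcal R}$ is a quadratic form in $(1,H)$, whose matrix is an average of $K$ i.i.d.\ matrices of Frobenius norm $2$. It follows that
\[
E\sup_H|\widehat{\mathcal R}(H)-\mathcal R(H)|\le2n^4K^{1/8}\cdot2K^{-1/2}\le4n^{-2},
\]
where we used $K\ge n^{16}$. Therefore $E\,\mathcal R(\widehat H)\le(1/r+1/n)^2+8n^{-2}$, and Jensen's inequality gives the upper bound.
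\end{proof}

\end{document}
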